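\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Short Convergence Proof for Distributed Value Iteration with State Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence and consensus theorem of Vertovec and Margellos for distributed value iteration with state aggregation. The iterates are bounded, and their asymptotic oscillation is at most the discount factor times itself, so it is zero. The argument needs only the Cauchy criterion; it uses no fixed point theorem and no theory of asynchronous iterations. It also shows that the iterates converge under every pattern of communication, connectivity being needed only for the agents to agree. We then derive an explicit linear rate and extend the known error bound from permanently connected networks to time-varying ones. Two communication protocols illustrate the limits of these results.
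\end{abstract}

\section{Introduction}
State aggregation makes value iteration cheaper by representing a group of states by a single number \cite{Tsitsiklis1996}. It also allows a dynamic programming problem to be divided among agents, each of which keeps detailed values for its own states and one aggregate value for every other agent. Vertovec and Margellos \cite{Vertovec2023} study such a scheme with Gauss--Seidel updates, a time-varying network and event-triggered messages. Their main result \cite[Thm.~3.1]{Vertovec2023} is that the local values converge and that the agents reach consensus on the aggregates. Their argument couples two families of increments, summed over sliding windows.

The closest earlier work is the distributed aggregation method of Bertsekas and Yu \cite{BertsekasYu2010}; see also \cite[Sec.~1.2]{BertsekasADP}. It suggests the shortest previous route to the theorem that we know. One assembles the agents' updates into a global operator, shows that this is a maximum norm contraction, and obtains its fixed point from Banach's theorem. One then casts the algorithm as an iteration of this operator with delays, and applies the asynchronous convergence theorem \cite{Bertsekas1983}, \cite[Ch.~6]{BT1989}, which is proved by induction over nested sets around the fixed point. The induction can be replaced by direct estimates of the distance to the fixed point (see, e.g., \cite{Feyz2023}), the shortest being the familiar one that bounds this distance and passes to its upper limit. Each version first constructs the limit and then proves that the algorithm approaches it.

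We apply the upper limit estimate to the distance between \emph{two iterates}. This is no harder, and the whole first stage becomes unnecessary: there is no global operator and no fixed point to construct. The underlying device is classical. Shrinking diameters prove the contraction principle in \cite{BoydWong1968} and in the note of Kolodner discussed there, and comparing the upper and lower limits of a bounded scheme is the method of \cite{Barles1991}. What we add is its use directly on the numbers that the agents store.

Our contributions are: (i) a self-contained proof of \cite[Thm.~3.1]{Vertovec2023} that comes down to one scalar inequality and needs no network assumption for convergence; (ii) an explicit rate, and the extension of the error bound \cite[Thm.~3.2]{Vertovec2023} to time-varying networks, which is left as future work in \cite{Vertovec2023}; and (iii) examples showing that consensus can fail without forced transmissions and that the rate is sharp.

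Section~\ref{sec:setup} recalls the model and the algorithm, and Section~\ref{sec:analysis} contains the results and their proofs. The examples are in Section~\ref{sec:application}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}
\subsection{Multi-agent Markov Decision Processes}
Let $\mathcal X=\{1,\ldots,n\}$ be the state space and $\alpha\in[0,1)$ the discount factor. At state $i$, an action $u$ from a finite set $\mathcal U(i)$ leads to state $j$ with probability $p(i,u,j)$, at cost $g(i,u,j)$. For $W\in\mathbb R^n$, the Bellman backup at $i$ is the number
\begin{equation*}
T_i(W)=\min_{u\in\mathcal U(i)}\sum_{j=1}^n p(i,u,j)\big[g(i,u,j)+\alpha W(j)\big].
\end{equation*}
The optimal value function satisfies $J^*(i)=T_i(J^*)$. Write $\|\cdot\|$ for the maximum norm and $G=\max|g|$. Then
\begin{align}
|T_i(W)|&\le G+\alpha\|W\|, \label{eq:growth}\\
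|T_i(W)-T_i(W')|&\le\alpha\|W-W'\|, \label{eq:lip}
\end{align}
since both bounds hold for each fixed action and are preserved by taking the minimum.

The states are partitioned into sets $I_1,\ldots,I_q$, and agent $\ell$ knows $p$ and $g$ only for transitions that start in $I_\ell$. It also has fixed disaggregation probabilities $d_{\ell j}\ge0$, $j\in I_\ell$, which sum to one.

\subsection{Distributed Value Iteration}
At the start of iteration $k$, agent $\ell$ stores a value $V^k_\ell(i)$ for each $i\in I_\ell$ and a vector $r^k_\ell=(r^k_{\ell,1},\ldots,r^k_{\ell,q})$. It uses $r^k_{\ell,m}$ as the value of every state in $I_m$, $m\ne\ell$. Since each state has one owner, we collect the local values into a single vector $V^k\in\mathbb R^n$.

Algorithm~\ref{alg:dvi} restates Algorithms 1 and 2 of \cite{Vertovec2023}, without the stopping test since our statements are asymptotic. For $i\in I_\ell$, the vector $W_i^k\in\mathbb R^n$ lists the values held by agent $\ell$ when its sweep reaches $i$:
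\begin{equation}\label{eq:view}
W_i^k(j)=\begin{cases}
V^{k+1}(j), & j\in I_\ell \text{ already updated},\\
V^{k}(j), & j\in I_\ell \text{ not yet updated},\\
r^k_{\ell,m}, & j\in I_m,\ m\ne\ell.
\end{cases}
\end{equation}

\begin{algorithm}
\caption{Distributed value iteration \cite{Vertovec2023}}\label{alg:dvi}
\begin{algorithmic}[1]
\State Choose any $V^0$ and $r^0_1,\ldots,r^0_q$
\For{$k=0,1,\ldots$, all agents $\ell$ in parallel}
\State $V^{k+1}(i)\gets T_i(W_i^k)$ for each $i\in I_\ell$ in turn \label{st:backup}
\State $r^{k+1}_{\ell,\ell}\gets\sum_{j\in I_\ell}d_{\ell j}V^{k+1}(j)$ \label{st:average}
\For{$m\ne\ell$}
\State $r^{k+1}_{\ell,m}\gets\begin{cases}r^{k+1}_{m,m},&\text{if $m$ transmits to $\ell$}\\ r^k_{\ell,m},&\text{otherwise}\end{cases}$ \label{st:copy}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $E(k)$ be the set of directed links available at iteration $k$. Agent $m$ transmits over an available link $(m,\ell)$ whenever its aggregate differs from its last broadcast value by more than a threshold $C$, and also whenever it has not transmitted to $\ell$ in the preceding $B$ iterations. We call the second rule the \emph{timeout}, and take it as described in the text of \cite[Sec.~II-B]{Vertovec2023}; Section~\ref{sec:threshold} comments on its pseudocode form.

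\begin{assum}\label{ass:network}
The integer $B\ge0$ is such that, for every $k$, each ordered pair of distinct agents belongs to $E(k)\cup\cdots\cup E(k+B)$.
\end{assum}

Under Assumption~\ref{ass:network}, each agent transmits to each other agent at least once in any $2B+1$ consecutive iterations. Indeed, after $B$ silent iterations the timeout applies, and the link is available in one of the next $B+1$.

\section{Algorithm Analysis}\label{sec:analysis}
Parts (a) and (b) below together contain \cite[Thm.~3.1]{Vertovec2023}.

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg:dvi} from any initial values.

(a) For every pattern of transmissions, $V^k$ converges to some $V^*$, and each $r_\ell^k$ converges to some $r^*_\ell$.

(b) If each agent transmits to each other agent infinitely often, as happens under Assumption~\ref{ass:network}, then there is a vector $\bar r$ such that $\|r_\ell^k-\bar r\|\to0$ for all $\ell$.
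\end{thm}

\begin{proof}
Choose $M\ge G/(1-\alpha)$ such that all initial values lie in $[-M,M]$. Every assignment is a backup, an average or a copy of stored numbers. By \eqref{eq:growth} and $G+\alpha M\le M$, all stored numbers therefore stay in $[-M,M]$.

For a bounded sequence $x$ of numbers or vectors, let
\begin{equation*}
\osc(x)=\lim_{K\to\infty}\ \sup_{k,h\ge K}\|x^k-x^h\|.
\end{equation*}
By the Cauchy criterion, $x$ converges if $\osc(x)=0$. Put $\omega=\osc(V)\le2M$. For all $\ell\neq m$,
\begin{equation}\label{eq:osc}
\osc(r_{\ell,m})\le\osc(r_{m,m})\le\omega.
\end{equation}
The second inequality holds because Step~\ref{st:average} averages entries of $V^{k+1}$ with fixed weights. For the first, if $m$ transmits to $\ell$ only finitely often, then $r^k_{\ell,m}$ is eventually constant. Otherwise Step~\ref{st:copy} gives, for all large $k$,
\begin{equation}\label{eq:delay}
r^k_{\ell,m}=r_{m,m}^{t(k)},\qquad\text{with } t(k)\to\infty,
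\end{equation}
where $t(k)-1$ is the last iteration before $k$ at which $m$ transmitted to $\ell$. In both cases the inequality follows.

By \eqref{eq:view} and \eqref{eq:osc}, each of the finitely many sequences $k\mapsto W_i^k(j)$ has oscillation at most $\omega$. By Step~\ref{st:backup} and \eqref{eq:lip},
\begin{equation*}
\|V^{k+1}-V^{h+1}\|\le\alpha\max_{i,j}|W_i^k(j)-W_i^h(j)|.
\end{equation*}
Taking the supremum over $k,h\ge K$ and letting $K\to\infty$ yields
\begin{equation*}
\omega\le\alpha\omega.
\end{equation*}
Hence $\omega=0$, which with \eqref{eq:osc} proves (a). Under the hypothesis of (b), \eqref{eq:delay} holds for every pair $\ell\ne m$, so $r^*_{\ell,m}=r^*_{m,m}$. Take $\bar r_m=r^*_{m,m}$.
\end{proof}

The rest of this section draws consequences of Theorem~\ref{thm:main}. Letting $k\to\infty$ in Steps~\ref{st:backup} and~\ref{st:average} gives
\begin{equation}\label{eq:limit}
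V^*(i)=T_i(W_i^*),\qquad r^*_{m,m}=\sum_{j\in I_m}d_{mj}V^*(j).
\end{equation}
Here, for $i\in I_\ell$, the entry $W_i^*(j)$ is $V^*(j)$ if $j\in I_\ell$, and $r^*_{\ell,m}$ if $j\in I_m$ with $m\ne\ell$. Thus the fixed point equation comes out of the proof. In case (b), \eqref{eq:lip} and \eqref{eq:limit} show that the limits $V^*$ and $\widetilde V^*$ of any two runs satisfy $\|V^*-\widetilde V^*\|\le\alpha\|V^*-\widetilde V^*\|$. The limit then depends neither on the initial values nor on the transmission times.

It is remarked in \cite{Vertovec2023} that convergence is linear. The usual argument for bounded delays \cite{BT1989} makes this explicit. Under Assumption~\ref{ass:network}, the next statement applies with $\tau=2B+1$, and with $\tau=B+1$ if every available link is used.

\begin{prop}\label{prop:rate}
Suppose that each agent transmits to each other agent at least once in any $\tau$ consecutive iterations. With $M$ as in the proof of Theorem~\ref{thm:main},
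\begin{align*}
\|V^k-V^*\|&\le2M\alpha^{\lceil k/\tau\rceil}, && k\ge1,\\
\|r^k_\ell-\bar r\|&\le2M\alpha^{\lfloor k/\tau\rfloor}, && k\ge\tau.
\end{align*}
\end{prop}

\begin{proof}
Let $e_K=\sup_{k\ge K}\|V^k-V^*\|$. By \eqref{eq:lip} and \eqref{eq:limit},
\begin{equation}\label{eq:step}
\|V^{k+1}-V^*\|\le\alpha\max_i\|W_i^k-W_i^*\|,
\end{equation}
so $e_1\le2M\alpha$. If $K\ge1$ and $k\ge K+\tau-1$, then \eqref{eq:delay} holds for every pair with $t(k)\ge k-\tau+1\ge K$. Hence $\|r_\ell^k-\bar r\|\le e_K$ and $\|W_i^k-W_i^*\|\le e_K$, and \eqref{eq:step} gives $e_{K+\tau}\le\alpha e_K$. Since $e_K$ is non-increasing, $e_k\le2M\alpha^{\lceil k/\tau\rceil}$ for $k\ge1$. The bound on $r^k_\ell$ follows by taking $K=k-\tau+1$.
\end{proof}

We now compare $V^*$ with $J^*$. The bound is of the type due to Tsitsiklis and Van Roy \cite{Tsitsiklis1996}, and is obtained in \cite[Thm.~3.2]{Vertovec2023} for $B=0$.

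\begin{thm}\label{thm:error}
Let $\delta=\max_\ell\max_{i,j\in I_\ell}|J^*(i)-J^*(j)|$ and $\eta=\max_{\ell,m}|r^*_{\ell,m}-r^*_{m,m}|$. For every pattern of transmissions,
\begin{equation*}
\|V^*-J^*\|\le\frac{\alpha(\delta+\eta)}{1-\alpha}.
\end{equation*}
In particular, under Assumption~\ref{ass:network} with any $B$, we have $\|V^*-J^*\|\le\alpha\delta/(1-\alpha)$.
\end{thm}

\begin{proof}
Let $e=\|V^*-J^*\|$. For $j\in I_m$, \eqref{eq:limit} gives
\begin{align*}
|r^*_{\ell,m}-J^*(j)|&\le\eta+\sum_{s\in I_m}d_{ms}|V^*(s)-J^*(j)|\\
&\le\eta+e+\delta.
\end{align*}
Thus $\|W_i^*-J^*\|\le\eta+e+\delta$ for every $i$. Since $V^*(i)-J^*(i)=T_i(W_i^*)-T_i(J^*)$, inequality \eqref{eq:lip} yields $e\le\alpha(\eta+e+\delta)$, which is the claimed bound. Under Assumption~\ref{ass:network}, $\eta=0$ by Theorem~\ref{thm:main}(b).
\end{proof}

\section{Application to Two Communication Protocols}\label{sec:application}
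In this section $0<\alpha<1$, and all stored values, including the last broadcast values, are initialized to zero.

\subsection{Threshold-only Communication}\label{sec:threshold}
Suppose that all links are always available and that the timeout is removed. Then $r^k_{\ell,m}$, for $\ell\ne m$, is the last value broadcast by $m$, so $|r^k_{\ell,m}-r^k_{m,m}|\le C$ for all $k$. By Theorems~\ref{thm:main}(a) and~\ref{thm:error}, the algorithm still converges, with $\eta\le C$ and
\begin{equation*}
\|V^*-J^*\|\le\frac{\alpha(\delta+C)}{1-\alpha}.
\end{equation*}

Exact consensus can fail if $C>0$. Let each of two agents own a single absorbing state with stage cost $(1-\alpha)C$. Then $r^k_{m,m}=C(1-\alpha^k)$, so nothing is ever transmitted, and the limits are $r_1^*=(C,0)$ and $r_2^*=(0,C)$.

This example determines how the timeout must be read. The pseudocode of \cite{Vertovec2023} tests whether a link is absent from the recent edge sets, which expresses the rule in the accompanying text if those sets record actual transmissions. If they recorded only availability, the test would never fire on a complete network with $B\ge1$, and the consensus claim would be false. Theorem~\ref{thm:main}(a) holds under either reading.

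\subsection{Periodic Communication}
Let each of two agents own one state, from which the only action leads to the other state at cost $1$. Put $\tau=B+1$, and let both links be available exactly when $\tau$ divides $k+1$. Assumption~\ref{ass:network} holds, and the timeout forces a transmission at each of these iterations. By symmetry both states have the same value $v^k$, and $v^{k+1}=1+\alpha v^{\tau\lfloor k/\tau\rfloor}$. Therefore
\begin{equation*}
v^k=\frac{1-\alpha^{\lceil k/\tau\rceil}}{1-\alpha}.
\end{equation*}
With $M=1/(1-\alpha)$, the error is exactly $M\alpha^{\lceil k/\tau\rceil}$. The first bound of Proposition~\ref{prop:rate} is thus sharp up to the factor $2$.

Here $v^{s\tau+1}-v^{s\tau}=\alpha^s$ for every $s\ge0$, so for $B\ge1$ the increment at iteration $k$ is not $O(\alpha^k)$. The windowed sums of increments used in the proof of \cite[Thm.~3.1]{Vertovec2023} therefore cannot contract by $\alpha$ at every iteration, as is asserted there. Theorem~\ref{thm:main} confirms the conclusion without that step.

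\section{Conclusion}\label{sec:conclusion}
The algorithm of \cite{Vertovec2023} converges because averaging and copying do not increase oscillation, while a Bellman backup shrinks it by the discount factor. Consensus requires only that no pair of agents falls silent forever, and the error bound for a permanently connected network then holds unchanged. We have treated hard aggregation with fixed costs and transition probabilities. Overlapping aggregation sets and data that change over time are natural next cases.

\end{document}
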